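\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Rigid truncations and projective planes]
{Rigidity of random truncations of unitary matrices and projective planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20, 05B20}
\keywords{Random truncation, linear statistics, Fourier matrix, projective plane, spanning trees}

\begin{abstract}
Keep each row of an $n\times n$ unitary matrix with probability $s$ and each column with probability $t$, where $s,t\in(0,1)$ are fixed. We ask how small the variance of a polynomial linear statistic of the squared singular values can be, given the size of the submatrix. If the entries are $o(n^{-1/4})$, we prove that it is asymptotically at least its value for the Fourier matrix. This threshold is sharp: for $s=t=1/2$, orthogonal matrices built from projective planes, with largest entry asymptotic to $n^{-1/4}$, make the conditional variance of a quadratic statistic tend to zero. For the centered quadratic statistic and all $s,t$, we find the optimal constant among orthogonal matrices whose entries tend to zero. It is attained by projective planes on one side of an explicit curve, and by Hadamard matrices on the other.
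\end{abstract}
\maketitle

\section{Introduction}
Take a unitary matrix $U$ of size $n$ and two numbers $s,t\in(0,1)$. Keep each row with probability $s$ and each column with probability $t$, all independently. Call $\mathcal U$ the resulting submatrix and set $\M=\mathcal U\mathcal U^*$. Farrell \cite{Far} showed that the spectrum of $\M$ has the same limiting distribution, the generalized Kesten--McKay law, for a Haar distributed $U$ and for the discrete Fourier transform (DFT) matrix.

Donati-Martin and Rouault \cite{DR} found that the second order fluctuations of $\Tr\M$ separate the two models. For the DFT, the limit is a product of two Brownian bridges, which only reflects the random size of $\mathcal U$. Under the Haar measure an independent Gaussian term is added (see also \cite{BDR}). A good choice of $U$ thus removes all the fluctuation of the trace, once the size is known.

How much further can a choice of $U$ reduce the fluctuations? Let $f$ be a polynomial with Chebyshev coefficients $f_k$, normalized as in \eqref{cheb}. For a Haar unitary matrix and a prescribed size, the limiting variance of $\Tr f(\M)$ is $\sum_{k\ge1}kf_k^2$, see \cite{DP}. The result of \cite{DR} means that the DFT suppresses the term $k=1$. We will prove that, when the entries of $U$ are $o(n^{-1/4})$, the conditional variance is asymptotically at least $\sum_{k\ge2}kf_k^2$. In this class the gain observed in \cite{DR} is therefore the only possible one.

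One might expect the same bound whenever the entries tend to zero. This is false, and it fails exactly at the scale $n^{-1/4}$. Take $s=t=1/2$ and the statistic $\Tr\M(1-\M)$, which is the shot noise of quantum transport \cite{Bee}. Its limiting conditional variance is $1/128$ for the DFT and for Haar unitary matrices. For an orthogonal matrix attached to a projective plane it is $0$, although the limiting spectral distribution is unchanged. The fluctuation is carried by quadrilaterals, and the incidence graph of a plane has none. For general $s,t$ and the centered quadratic statistic, we show that the DFT can be beaten by unitary matrices with entries tending to zero if and only if
\[
\frac1{s(1-s)}+\frac1{t(1-t)}<10 .
\]

The closest earlier results concern flat matrices, whose entries have modulus $n^{-1/2}$. Anderson and Farrell \cite{AF} obtained asymptotic freeness from such matrices, and V\'azquez-Becerra \cite{VB} computed fluctuation moments for ensembles built from the DFT. Our computation for the DFT is of the same nature, and serves to show that the bound is attained. Haikin, Zamir and Gavish \cite{HZG} gave numerical evidence that random subsets of structured frames imitate the Haar model. Recently Ueda \cite{Ueda} proved a lower bound for the sum of the fourth powers of the moduli of the $2\times2$ minors of a flat unitary matrix, attained by the DFT in odd dimension. It is closely related to the flat, quadratic case of our bound. The matrices in our examples are known in other contexts \cite{BNZ,Ber}.

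Our main tool is an estimate for sums attached to graphs. For the graphs that occur here, the general bound of Mingo and Speicher \cite{MS} is $n$. We lower it to $n\max|U_{ij}|^4$, with one explicit family of exceptions.

Sec.~2 fixes the notation and describes the examples. The results are stated in Sec.~3 and proved in Sec.~4, except for the graph estimate, which occupies Sec.~5.

\section{Notations}
\subsection{The main statistics}
Throughout, $s,t\in(0,1)$ are fixed, $n\geq 2$, and $U\in\mathbb U(n)$ is deterministic. As in \cite{DR}, the two groups are treated together by means of a parameter: a statement holds with $\beta'=1$ for $U\in\mathbb U(n)$, and with $\beta'=1/2$ for $U\in\mathbb O(n)$. We set
\[
P=(|U_{ij}|^2),\qquad W=(U_{ij}^2),\qquad
\tau=\max_{i,j}|U_{ij}|,\qquad \kappa=\sum_{i,j}|U_{ij}|^4 .
\]
The matrix $P$ is doubly stochastic, so that $n^{-1/2}\le\tau\le1$ and $\kappa\le n\tau^2$.

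Let $R_i,C_j$, $1\le i,j\le n$, be independent and uniform on $[0,1]$. The matrix $\mathcal U$ consists of the $n_R$ rows with $R_i\le s$ and the $n_C$ columns with $C_j\le t$. For a real random variable $X$ and a real function $f$, put
\[
\widehat X=\E[X\mid n_R,n_C],\qquad
\V(X)=\E(X-\widehat X)^2,\qquad
\V_f(U)=\V(\Tr f(\M)).
\]
Thus $\V$ is the mean conditional variance given the size. We need the constants
\[
c=s+t-2st,\qquad \sigma=\sqrt{s(1-s)t(1-t)},\qquad
\alpha_s=\frac{1-2s}{\sqrt{s(1-s)}},
\]
\[
\Lambda=\alpha_s^2+\alpha_t^2=\frac1{s(1-s)}+\frac1{t(1-t)}-8 .
\]
The continuous part of the Kesten--McKay law is supported by $[c-2\sigma,c+2\sigma]$. We expand a real polynomial on this interval as
\begin{equation}\label{cheb}
f(x)=f_0+2\sum_{k\ge1}f_k\,T_k\Big(\frac{x-c}{2\sigma}\Big),
\qquad T_k(\cos\vartheta)=\cos k\vartheta .
\end{equation}
The centered quadratic statistic corresponds to
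\[
g(x)=(x-c)^2,\qquad\text{for which}\quad g_1=0,\quad g_2=\sigma^2 .
\]
Implied constants depend only on $s,t$ and on the polynomial or the degrees under consideration.

\subsection{Two families of matrices}\label{families}
Let $q$ be a prime power.

\emph{Plane matrices} (see \cite{BNZ}). Let $n=q^2+q+1$, let $N$ be the incidence matrix of the projective plane over $\mathbb F_q$, and let $\mathbf J$ be the all-ones matrix. The rows and columns of $N$ have sum $q+1$, and $NN^T=N^TN=qI+\mathbf J$. Set
\[
O_q=\frac{N-\theta\mathbf J}{\sqrt q},\qquad
\theta=\frac{q+1-\sqrt q}{n}=\frac1{q+1+\sqrt q}.
\]
This matrix fixes the constant vector and acts isometrically on its orthogonal complement. Hence $O_q\in\mathbb O(n)$, with $\tau=(1-\theta)q^{-1/2}\sim n^{-1/4}$.

\emph{Weighing matrices} (see \cite{Ber}; their supports are the graphs of \cite{Fur}). Let $d\ge3$ divide $q-1$, let $\Gamma$ be the subgroup of order $d$ of $\mathbb F_q^*$, and let $\chi$ be an injective character of $\Gamma$, extended by $0$ to $\mathbb F_q$. Choose one vector in each of the $n=(q^2-1)/d$ orbits of $\Gamma$ on $\mathbb F_q^2\setminus\{0\}$. For two such vectors set
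\[
(U_{q,d})_{xy}=q^{-1/2}\chi(x_1y_1+x_2y_2).
\]
This matrix is symmetric and has $q$ nonzero entries in each row. If $x\ne x'$ are proportional, the rows $x$ and $x'$ have disjoint supports. If they are not, $y\mapsto(x\cdot y,x'\cdot y)$ is a bijection of $\mathbb F_q^2$, so that
\begin{equation}\label{products}
\text{the nonzero products }U_{xy}\overline{U_{x'y}}
\text{ are the $d$ numbers }\chi(\gamma)/q,\ \gamma\in\Gamma .
\end{equation}
Their sum is zero. Hence $U_{q,d}\in\mathbb U(n)$, with $n\tau^4=(1-q^{-2})/d$.

\section{Lower bounds and examples}
We start with arbitrary polynomials.

\begin{thm}\label{main}
Let $f$ be a real polynomial.
\begin{enumerate}
\item There is a constant $K=K(f,s,t)$ such that, for every $n$ and every $U$,
\begin{equation}\label{bound}
\V_f(U)\ \ge\ \beta'^{-1}\sum_{k\ge2}kf_k^2-Kn\tau^4 .
\end{equation}
\item For the DFT matrix (with $\beta'=1$) and for every normalized real Hadamard matrix (with $\beta'=1/2$),
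\[
\V_f(U)=\beta'^{-1}\sum_{k\ge2}kf_k^2+O(1/n).
\]
\end{enumerate}
\end{thm}

So these matrices are asymptotically optimal in their groups, for all polynomials at once, among matrices with $\tau=o(n^{-1/4})$. The next theorem describes what happens beyond this range.

\begin{thm}\label{examples}
Uniformly in $q$ and $d$,
\begin{align}
\sigma^{-4}\,\V_g(O_q)&=2\Lambda+O(1/q),\label{ex1}\\
\sigma^{-4}\,\V_g(U_{q,d})&=2-\frac{2(2-\Lambda)}{d}+O(1/q).\label{ex2}
\end{align}
In particular, for $s=t=1/2$ and $U=O_q$,
\[
\V\big(\Tr\M(1-\M)\big)=O(n^{-1/2}).
\]
\end{thm}

Suppose that $\Lambda<2$. By \eqref{ex2}, the error term $n\tau^4$ in \eqref{bound} has the right order whenever $d=o(q)$. Taking $d$ fixed and large and $q\to\infty$, we also see that no hypothesis $\tau\le\varepsilon n^{-1/4}$, with $\varepsilon>0$ fixed, makes the DFT optimal.

For quadratic statistics there is a bound with no condition on the largest entry.

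\begin{thm}\label{quad}
Let $f$ be a real polynomial of degree two. There is a constant $K=K(f,s,t)$ such that, for every $n$ and every $U$,
\[
\V_f(U)\ \ge\ \beta'^{-1}\min(2,\Lambda)\Big(1-\frac\kappa n\Big)^2f_2^2-\frac Kn .
\]
\end{thm}

\begin{cor}\label{phase}
Consider sequences of matrices along which $\tau\to0$.
\begin{enumerate}
\item Over such sequences of orthogonal matrices, the minimum of $\liminf\V_g$ is $2\sigma^4\min(2,\Lambda)$. It is attained by the plane matrices if $\Lambda\le2$, and by real Hadamard matrices if $\Lambda\ge2$.
\item Over such sequences of unitary matrices, the DFT minimizes $\liminf\V_g$ if and only if $\Lambda\ge2$.
\end{enumerate}
\end{cor}

Indeed, the lower bounds come from Theorem \ref{quad}, since $\kappa/n\le\tau^2$. The rest follows from Theorem \ref{main}(2), from \eqref{ex1}, and from \eqref{ex2} with $d=3$ and $q$ a power of $4$.

\begin{rem}
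For a permutation matrix, $\Tr\M(1-\M)$ vanishes for the trivial reason that $\M$ is a projection. Our examples are not degenerate in this way. By Lemmas \ref{trace} and \ref{covar} below, the quantities $n^{-1}\Tr\M^k$ have the same limits in probability for $O_q$ and $U_{q,d}$ as for the DFT.
\end{rem}

\begin{rem}
Two questions are not settled here. In the unitary case with $0<\Lambda<2$, we only locate the infimum of $\liminf\sigma^{-4}\V_g$ between $\Lambda$ and $\min(2\Lambda,\frac23(1+\Lambda))$. For $\Lambda\ge2$ and $f$ of degree at least three, we do not know whether the hypothesis $\tau=o(n^{-1/4})$ can be replaced by $\tau\to0$.
\end{rem}

\section{Proofs}
\subsection{Two reductions}
Introduce the centered variables of variance one
\[
a_i=\frac{\mathbf 1_{R_i\le s}-s}{\sqrt{s(1-s)}},\qquad
b_j=\frac{\mathbf 1_{C_j\le t}-t}{\sqrt{t(1-t)}}.
\]
They satisfy $a_i^2=1+\alpha_sa_i$ and $b_j^2=1+\alpha_tb_j$. Let $a,b$ be the corresponding diagonal matrices, and
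\[
X_k=\Tr(aUbU^*)^k .
\]
The variable $\sigma X_1$ is the second order statistic $\mathcal Z^{(n)}_{s,t}$ of \cite{DR}.

\begin{lem}\label{trace}
The difference $\Tr f(\M)-\sum_{k\ge1}f_kX_k$ is a linear function of $(n,n_R,n_C)$ whose coefficients do not depend on $U$. In particular $\V_f(U)=\V(\sum_{k\ge1}f_kX_k)$.
\end{lem}

\begin{proof}
The term $f_0$ contributes $f_0n_R$, so we may assume $f(x)=2T_k((x-c)/2\sigma)$ with $k\geq 1$. Consider the projections $\Pi=\operatorname{diag}(\mathbf 1_{R_i\le s})$ and $\Pi'=U\operatorname{diag}(\mathbf 1_{C_j\le t})U^*$. Then $\M$ is the restriction of $\Pi\Pi'\Pi$ to the range of $\Pi$, and $aUbU^*=\Theta:=(\Pi-s)(\Pi'-t)/\sigma$. By the two projections theorem \cite{Hal}, $\mathbb C^n$ is an orthogonal sum of common invariant lines, and of common invariant planes on which both projections have rank one.

On such a plane let $\lambda=\Tr\Pi\Pi'$ be the eigenvalue of $\M$. There $\det\Theta=1$ and $\Tr\Theta=(\lambda-c)/\sigma$, whence $\Tr\Theta^k=f(\lambda)$. The plane contributes nothing to the difference.

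A line on which $(\Pi,\Pi')=(u,v)\in\{0,1\}^2$ contributes a constant $\Delta_{uv}$. Let $n_{uv}$ be the number of these lines. The above computation also applies to the sum of two lines of types $11$ and $00$, or $10$ and $01$. So $\Delta_{00}=-\Delta_{11}$ and $\Delta_{01}=-\Delta_{10}$, and the difference equals
\[
\Delta_{11}(n_{11}-n_{00})+\Delta_{10}(n_{10}-n_{01})
=\Delta_{11}(n_R+n_C-n)+\Delta_{10}(n_R-n_C).\qedhere
\]
\end{proof}

The monomials $a_Ib_J=\prod_{i\in I}a_i\prod_{j\in J}b_j$ are orthonormal. Call $(|I|,|J|)$ the bidegree of $a_Ib_J$. By exchangeability, conditioning on $(n_R,n_C)$ replaces a monomial by the average of all monomials of the same bidegree. Hence $\V$ is additive over bidegrees. If $X=\sum x_{IJ}a_Ib_J$ is homogeneous of bidegree $(u,v)$, then
\begin{equation}\label{sym}
\E\widehat X^2=\frac{(\sum x_{IJ})^2}{\binom nu\binom nv},\qquad
\V(X)=\sum x_{IJ}^2-\E\widehat X^2=\min_{\rho\in\mathbb R}\sum(x_{IJ}-\rho)^2 .
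\end{equation}

\subsection{Proof of Theorem \ref{main}}
We call \emph{diagram} a connected bipartite multigraph $G$, with row vertices and column vertices, in which all degrees are even and positive and each edge $e$ carries a matrix $U^e\in\{U,\overline U\}$. Its sum is
\[
\Sigma(G)=\sum_{\phi:V(G)\to\{1,\dots,n\}}\ \prod_{e=(x,y)}U^e_{\phi(x)\phi(y)},
\]
where $x$ is the row end of $e$. A \emph{ring} is either a cycle of length at least four with every edge doubled, or a pair of vertices joined by four edges. The following estimate is proved in Sec.~5.

\begin{prop}\label{graph}
Every diagram satisfies $|\Sigma(G)|\le n$. If all degrees are at least four, then $|\Sigma(G)|\le n\tau^2$. If moreover $G$ is not a ring, then $|\Sigma(G)|\le n\tau^4$.
\end{prop}

Let $\Sigma^0(G)$ be the same sum restricted to the maps $\phi$ which are injective on the row vertices and on the column vertices. By M\"obius inversion, $\Sigma^0(G)-\Sigma(G)$ is a fixed linear combination of sums $\Sigma(G')$, where $G'$ is obtained by merging some vertices of the same kind. Thus $\Sigma^0(G)=O(n)$ for every diagram. If all degrees of $G$ are at least four, each $G'$ has a vertex of degree at least eight and is not a ring. In that case
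\begin{equation}\label{inj}
\Sigma^0(G)=\Sigma(G)+O(n\tau^4).
\end{equation}

Expand $X_k=\sum_wU(w)\xi(w)$ over the closed walks $w=(i_1,j_1,\dots,i_k,j_k)$, where $i_{k+1}=i_1$ and
\[
U(w)=\prod_{r=1}^kU_{i_rj_r}\overline{U_{i_{r+1}j_r}},\qquad
\xi(w)=\prod_{r=1}^ka_{i_r}b_{j_r}.
\]
Call $w$ \emph{simple} if $k\ge2$, the $i_r$ are distinct and the $j_r$ are distinct. Call it \emph{folded} if it runs once in each direction along a path with $k$ edges. Let $Y_k$ and $L_k$ be the contributions to $X_k$ of the simple and of the folded walks. They are real, since reversing a walk conjugates $U(w)$. Note that $Y_1=0$ and $L_1=X_1$. Finally set
\[
v_k=k\big(\Tr(PP^T)^k+\Tr(WW^*)^k\big).
\]

\begin{lem}\label{covar}
For $k\ge1$, both $\E X_k$ and $\Var X_k$ are $O(n\tau^2)$. For $k\ge1$ and $l\ge2$, each of
\[
\cov(X_k,Y_l),\qquad\cov(Y_k,Y_l),\qquad\cov(X_k-L_k,X_l-L_l)
\]
equals $\mathbf 1_{k=l}\,v_l+O(n\tau^4)$.
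\end{lem}

\begin{proof}
Each covariance is a sum of terms $U(w)U(w')\cov(\xi(w),\xi(w'))$. Group the pairs $(w,w')$ according to the pattern of equalities between their indices. There is a bounded number of patterns. A pattern defines a multigraph $G$, the union of the two walks, and fixes the bounded factor $\cov(\xi(w),\xi(w'))$. This factor vanishes if $G$ is disconnected or has a vertex of degree two. Otherwise $G$ is a diagram with all degrees at least four, and the pattern contributes this factor times $\Sigma^0(G)$. The mean $\E X_k$ has a similar expansion with one walk. Proposition \ref{graph} and \eqref{inj} give the first assertion. They also show that only rings matter, up to $O(n\tau^4)$.

Let $l\ge2$ and let $G$ be a ring. It has at least six edges, so it is a doubled cycle. At each vertex there are two passages, which use two edges towards each neighbour. So either both passages go straight on, or both turn back.

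Suppose that there is a turning vertex. Each walk then goes back and forth along an arc between consecutive turning vertices, and uses all the edges of this arc. There are thus exactly two arcs, and both walks are folded. This is excluded in the three covariances.

So each walk goes round the cycle once. Then $k=l$, both walks are simple, and the covariance factor is $1$. The walk $w'$ is one of the $k$ rotations of $w$, for which $\Sigma(G)=\Tr(WW^*)^k$, or one of the $k$ rotations of its reversal, for which $\Sigma(G)=\Tr(PP^T)^k$. We conclude by \eqref{inj}.
\end{proof}

We now prove (1). Put $F=\sum_{k\ge1}f_kX_k$, $Y=\sum_{k\ge2}f_kY_k$ and $v=\sum_{k\ge2}f_k^2v_k$. Since $\E Y=0$,
\[
\V(F)\ \ge\ 2\,\E[(F-\widehat F)Y]-\E Y^2
=2\cov(F,Y)-\E Y^2-2\cov(F,\widehat Y).
\]
By Lemma \ref{covar}, $2\cov(F,Y)-\E Y^2=v+O(n\tau^4)$. The variable $Y_k$ is homogeneous of bidegree $(k,k)$. The sum of its coefficients is $\Sigma^0$ of a cycle, hence $O(n)$. By \eqref{sym} we get $\E\widehat Y^2=O(n^{-2})$, and therefore
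\[
\cov(F,\widehat Y)=O(\sqrt n\,\tau/n)=O(n\tau^4),
\]
because $\tau\ge n^{-1/2}$. We have obtained
\begin{equation}\label{lower}
\V_f(U)\ge v-O(n\tau^4).
\end{equation}
The matrices $PP^T$ and $WW^*$ are positive semidefinite, the first has the eigenvalue $1$, and they coincide when $U$ is real. So $v_k\ge k/\beta'$, which proves (1).

For (2), suppose that $|U_{ij}|^2=1/n$ for all $i,j$, so that $n\tau^4=1/n$. Every folded walk has $U(w)=n^{-k}$. Thus $L_k$ is symmetric in the $a_i$ and in the $b_j$, and is a function of $(n_R,n_C)$. By Lemma \ref{covar},
\[
\V_f(U)\le\Var\Big(\sum_{k\ge2}f_k(X_k-L_k)\Big)=v+O(1/n),
\]
which matches \eqref{lower}. Here $\Tr(PP^T)^k=1$. For a real Hadamard matrix, $v_k=2k$. For the DFT, $(WW^*)_{ii'}$ equals $1/n$ if $n$ divides $2(i-i')$, and $0$ otherwise. So $WW^*$ has trace $1$ and norm at most $2/n$, and $v_k=k+O(1/n)$ for $k\ge2$. \qed

\subsection{Proof of Theorem \ref{quad}}
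Separating the equal indices in $X_2$ gives
\begin{equation}\label{X2}
\begin{split}
X_2=Y_2&+\sum_i(1+\alpha_sa_i)\sum_{j\ne l}P_{ij}P_{il}b_jb_l
+\sum_j(1+\alpha_tb_j)\sum_{i\ne k}P_{ij}P_{kj}a_ia_k\\
&+\sum_{i,j}P_{ij}^2(1+\alpha_sa_i)(1+\alpha_tb_j).
\end{split}
\end{equation}
Define the real numbers
\begin{align*}
Q&=\sum_{i\ne k,\,j\ne l}P_{ij}P_{kj}P_{kl}P_{il},&
D_1&=\sum_i\sum_{j\ne l}P_{ij}^2P_{il}^2,\\
Q'&=\sum_{i\ne k,\,j\ne l}W_{ij}\overline{W_{kj}}W_{kl}\overline{W_{il}},&
D_2&=\sum_j\sum_{i\ne k}P_{ij}^2P_{kj}^2 .
\end{align*}
The coefficient of the monomial $a_ia_kb_jb_l$ in $Y_2$ is $4\operatorname{Re}(U_{ij}\overline{U_{kj}}U_{kl}\overline{U_{il}})$. Hence the components of $X_2$ of bidegrees $(2,2)$, $(1,2)$ and $(2,1)$ have squared norms
\[
2(Q+Q'),\qquad2\alpha_s^2D_1,\qquad2\alpha_t^2D_2 .
\]
By unitarity, the sums of their coefficients are $\kappa-n$, $\alpha_s(n-\kappa)$ and $\alpha_t(n-\kappa)$, all of which are $O(n)$. Since $X_1$ has bidegree $(1,1)$, \eqref{sym} yields
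\begin{equation}\label{exact}
\V_f(U)=f_2^2\big[2(Q+Q')+2\alpha_s^2D_1+2\alpha_t^2D_2\big]+\mathcal R+O(1/n),
\end{equation}
where $\mathcal R\ge0$ is the contribution of the components of total degree at most two. Next, expanding the squares,
\begin{equation}\label{gram}
Q+D_2=\sum_{i\ne k}(PP^T)_{ik}^2,\qquad
Q'+D_2=\sum_{i\ne k}|(WW^*)_{ik}|^2 .
\end{equation}
The same identities hold with $D_1$, $P^TP$ and $W^*W$.

Put $h=(1-\kappa/n)^2$ and $D=\min(D_1,D_2)$. The off-diagonal entries of $PP^T$, and those of $P^TP$, have sum $n-\kappa$. The Cauchy--Schwarz inequality gives $Q\ge h-D$. Moreover $Q'\ge-D$ in general, and $Q'=Q$ in the real case. As $2(Q+Q')$ is a squared norm, the bracket in \eqref{exact} is in both cases at least
\[
\max(2h/\beta'-4D,\,0)+2\Lambda D .
\]
This piecewise linear function of $D\ge0$ attains its minimum at $D=0$ or at $D=h/(2\beta')$. The minimum is $\min(2,\Lambda)h/\beta'$. \qed

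\subsection{Proof of Theorem \ref{examples}}
We use \eqref{exact} with $f=g$, noting that $n\ge q$. In both families $PP^T=P^TP$, and this matrix has a constant diagonal, equal to $r$, say. Therefore
\[
D_1=D_2=D=nr^2-\sum_{i,j}P_{ij}^4,\qquad
\sum_{i,j}P_{ij}^4\le n\tau^6=O(1/q).
\]
The components of degree one in \eqref{X2} have constant coefficients, and $g_1=0$. By \eqref{sym}, for every real $\rho$,
\begin{equation}\label{rest}
\sigma^{-4}\mathcal R\le4\sum_{i\ne k}\big((PP^T)_{ik}-\rho\big)^2
+\alpha_s^2\alpha_t^2\sum_{i,j}P_{ij}^4 .
\end{equation}

For $O_q$ we have $P=q^{-1}((1-2\theta)N+\theta^2\mathbf J)$. Since $PP^T$ has row sums $1$,
\[
PP^T=\frac{(1-2\theta)^2}{q}\,I+\rho\mathbf J,\qquad
n\rho=1-\frac{(1-2\theta)^2}{q}.
\]
Hence $\mathcal R=O(1/q)$. Also $r=q^{-1}(1+O(1/q))$, so that $D=1+O(1/q)$. By \eqref{gram}, $Q+D=n(n-1)\rho^2=1+O(1/q)$. Thus $Q'=Q=O(1/q)$, and \eqref{ex1} follows. When $s=t=1/2$ we have $\Lambda=0$ and $x(1-x)=1/4-g(x)$, which gives the last assertion of the theorem.

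For $U_{q,d}$ we have $r=1/q$, so that $D=1/d+O(1/q)$. By \eqref{products}, $(PP^T)_{xx'}=d/q^2$ for the $n^2q/(q+1)$ ordered pairs of non-proportional vectors. The other off-diagonal entries, fewer than $n^2/(q+1)$ in number, vanish. Taking $\rho=d/q^2\le1/n$ in \eqref{rest} gives $\mathcal R=O(1/q)$, and \eqref{gram} gives $Q+D=1+O(1/q)$. As $d\ge3$, the character $\chi^2$ is nontrivial. So $WW^*$ is diagonal by \eqref{products}, and $Q'=-D$. The bracket in \eqref{exact} equals $2-4/d+2\Lambda/d+O(1/q)$, which is \eqref{ex2}. \qed

\section{Sums attached to graphs}
This section proves Proposition \ref{graph}. For a set $A$ of vertices, $\delta(A)$ is the number of edges leaving $A$. In a diagram it is even, and it is positive if $A$ is nonempty and proper. We write $\|\cdot\|_2$ for the Euclidean norm of an array.

\subsection{Three tools}
\emph{Euler tours.} Consider a connected multigraph with even degrees, with an $n\times n$ matrix on each oriented edge, and define its sum $\Sigma$ as before. If all the matrices are unitary, except possibly the matrices $M,M'$ on two distinct edges, then
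\begin{equation}\label{euler}
|\Sigma|\le\|M\|_2\|M'\|_2 .
\end{equation}
This is a variant of the bound of \cite{MS}, with a short proof. Follow an Euler tour. To the $m$ visits of a vertex attach diagonal matrices $S_1,\dots,S_m$. The first $m-1$ have independent uniform signs as diagonal entries, and $S_m=S_1\cdots S_{m-1}$. Then $\E\prod_r(S_r)_{x_rx_r}$ is the indicator of $x_1=\dots=x_m$. Do this independently at all vertices. Then $\Sigma$ is the expected trace of the product, along the tour, of the sign matrices and of the edge matrices or their transposes. This trace has the form $\Tr(MBM'B')$, up to transposition of $M$ or $M'$, with $B,B'$ unitary. This gives \eqref{euler}.

In particular $|\Sigma(G)|\le n$ for every diagram. From now on all degrees of $G$ are at least four.

\emph{Trees.} Since $P$ is doubly stochastic, the sum of $\prod_e|U^e|^2$ over the labellings of a tree, with the label of the root fixed, is $1$. Bounding each remaining entry by $\tau$, we get for a connected subgraph with $v$ vertices and $m$ edges
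\begin{equation}\label{tree}
\sum_\phi\prod_e|U^e|^2\le n\tau^{2(m-v+1)} .
\end{equation}
If the subgraph contains two edge-disjoint spanning trees, the familiar application of the Cauchy--Schwarz inequality to these trees gives
\begin{equation}\label{twotrees}
\sum_\phi\prod_e|U^e|\le n\tau^{m-2v+2}.
\end{equation}
The factor $n$ disappears if the label of one vertex is fixed.

\emph{Packing.} We use two classical theorems, see \cite[Chapters 42 and 51]{Sch}. By the theorem of Tutte and Nash-Williams, a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts has at least $2(p-1)$ edges between different parts. The matroid union theorem concerns two matroids on a set $E$, with rank functions $r_1,r_2$. It states that the largest size of a union of two sets, one independent in each matroid, is
\begin{equation}\label{union}
\min_{F\subset E}\big(|E\setminus F|+r_1(F)+r_2(F)\big).
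\end{equation}

\subsection{Diagrams with a cut of two edges}
On each side of such a cut, choose a vertex set which is minimal among those with $\delta=2$. Call these disjoint sets $A$ and $A'$. We have $|A|\ge2$, and every nonempty proper subset of $A$ has $\delta\ge4$. So a partition of $A$ into $p\ge2$ parts has at least $(4p-2)/2=2p-1$ edges between different parts. The induced graph $G[A]$ therefore has two edge-disjoint spanning trees and at least $2|A|-1$ edges.

Let $u,u'\in A$ be the ends of the two edges leaving $A$. Let $M_{xx'}$ be the sum of the products over the edges of $G[A]$, taken over the labellings of $A$ with $\phi(u)=x$ and $\phi(u')=x'$. We claim that
\begin{equation}\label{leaf}
\|M\|_2^2\le n\tau^4 .
\end{equation}

Suppose that $u\ne u'$. By \eqref{twotrees}, $\sum_{x,x'}|M_{xx'}|\le n\tau$. Now remove from each tree one edge of its path from $u$ to $u'$. This leaves two forests rooted at $\{u,u'\}$, and at least three edges of $G[A]$ belong to neither. The Cauchy--Schwarz inequality gives $|M_{xx'}|\le\tau^3$, and \eqref{leaf} follows.

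Suppose that $u=u'$, so that $M$ is diagonal. The graph $G[A]$ is bipartite with even degrees. Its number of edges is thus even, hence at least $2|A|$. By \eqref{twotrees} with one label fixed, $|M_{xx}|\le\tau^2$, and \eqref{leaf} follows again.

Replace $A$ by two vertices, one on each leaving edge, joined by an edge carrying $M$. Do the same for $A'$. The sum is unchanged, and the new graph is connected with even degrees. By \eqref{euler} and \eqref{leaf}, $|\Sigma(G)|\le n\tau^4$.

\subsection{Diagrams without a cut of two edges}
Now $\delta(A)\ge4$ for every nonempty proper $A$. So $G$ has two edge-disjoint spanning trees. Let $v$ be its number of vertices. Its number $m$ of edges is even and at least $2v$. By \eqref{twotrees}, $|\Sigma(G)|\le n\tau^2$, and $|\Sigma(G)|\le n\tau^4$ if $m>2v$.

There remains the case where all degrees equal four and $G$ is not a ring. Then no edge has multiplicity four. None has multiplicity three, since its two ends would form a set with $\delta=2$. Not all edges are double, so some vertex $y$ meets an edge of multiplicity one. By parity it meets two of them, say $xy$ and $zy$. The vertices $x$ and $z$ are distinct, and they are not adjacent because $G$ is bipartite.

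\begin{lem}\label{split}
The edges of $G-y$ can be partitioned into a connected graph $G_1$ on $V(G)\setminus\{y,z\}$ and a connected graph $G_2$ on $V(G)\setminus\{x,y\}$.
\end{lem}

\begin{proof}
Let $H=G-\{x,y,z\}$, with edge set $E$. Let $H_1$ be obtained from $H$ by identifying the neighbours of $x$ in $H$, and $H_2$ by identifying those of $z$. Let $\nu_1,\nu_2$ be their numbers of vertices. It suffices to find disjoint subsets of $E$ which are spanning trees of $H_1$ and of $H_2$. Indeed, we then add to the first the three edges from $x$ to $H$, add to the second the three edges from $z$ to $H$, and distribute the rest of $E$ arbitrarily.

We apply \eqref{union} to the graphic matroids of $H_1$ and $H_2$. Let $F\subset E$. Suppose that $(V(H),F)$ has components $B_1,\dots,B_p$, of which $p_x\ge1$ contain a neighbour of $x$ and $p_z\ge1$ contain a neighbour of $z$. Then
\[
r_1(F)=\nu_1-1-(p-p_x),\qquad r_2(F)=\nu_2-1-(p-p_z).
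\]
We want \eqref{union} to be at least $(\nu_1-1)+(\nu_2-1)$, so we have to prove
\begin{equation}\label{need}
|E\setminus F|\ge2p-p_x-p_z .
\end{equation}
Exactly eight edges leave $\{x,y,z\}$. With $\delta$ computed in $G$, this gives
\[
2|E\setminus F|+8\ge\sum_i\delta(B_i).
\]
If $p_x=1$, adjoin $x$ to the component containing its neighbours in $H$. This lowers $\delta$ by two. Do the same with $z$ if $p_z=1$; this also lowers $\delta$ by two, since $x$ and $z$ are not adjacent. None of the resulting sets contains $y$, so each still has $\delta\ge4$. Hence
\[
\sum_i\delta(B_i)\ge4p+2\cdot\mathbf 1_{p_x=1}+2\cdot\mathbf 1_{p_z=1}
\ge4p+(4-2p_x)+(4-2p_z),
\]
which proves \eqref{need}.
\end{proof}

Let $\psi$ range over the labellings of $H$. Let $w_1(\psi)\in\mathbb C^n$ be the product over the edges of $G_1$, seen as a function of the label of $x$. Define $w_2(\psi)$ in the same way from $G_2$ and $z$. Summing first over the labels of $x$ and $z$, we get
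\[
\Sigma(G)=\sum_\psi\sum_{j=1}^n\omega(\psi,j)\,
\big(U_1w_1(\psi)\big)_j\,\big(U_2w_2(\psi)\big)_j .
\]
Here $j$ is the label of $y$, the unitary matrices $U_1,U_2$ come from the edges $xy$ and $zy$, and $\omega$ is the product over the two other edges at $y$. Since $|\omega|\le\tau^2$, the Cauchy--Schwarz inequality and unitarity give
\[
|\Sigma(G)|\le\tau^2\|w_1\|_2\|w_2\|_2 .
\]
The graphs $G_1$ and $G_2$ are connected. Each has $v-2$ vertices, and together they have $2v-4$ edges. By \eqref{tree},
\[
\|w_1\|_2\|w_2\|_2\le n\tau^{(2v-4)-2(v-3)}=n\tau^2 .
\]
So $|\Sigma(G)|\le n\tau^4$, and Proposition \ref{graph} is proved. \qed

\end{document}
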